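# Inradius and circumradius of unimodal, epigraphical and spectral cones: short proofs

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 52A20, 52A41, 90C25.

*Key words and phrases.* Convex cone, incenter, circumcenter, inradius, circumradius, unimodal cone, spectral cone.

**Abstract.** This note gives a short proof of the Henrion–Seeger formulas for the incenter and the inradius of the cone of unimodal vectors with a prescribed peak. For a noncentral peak, the proof consists in pairing the coordinates and using $a^2+b^2\ge (a-b)^2/2$. No optimality conditions or multipliers are needed. We also treat the central peak, and we derive directly the theorems of the same authors on epigraphs of even nonnegative sublinear functions and on spectral cones of symmetric matrices.

## 1 Introduction

Henrion and Seeger [3] computed the largest inscribed ball and the smallest enclosing ball-generated cone for several families of convex cones. Their paper proves four theorems and does not name one as principal. We take as the main one Theorem 2.26, on unimodal cones, which has the most laborious proof. That proof derives a Karush–Kuhn–Tucker criterion, presents a candidate vector, identifies the active constraints, and solves a linear system for the multipliers. We know of no other published proof.

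Section 2.1 replaces all these steps by one inequality between two numbers. The other three theorems of [3] (2.11, 2.13 and 3.3) are proved in Sections 2.2 and 3, also under their original hypotheses. No result of [3] is assumed. Statement numbers refer to the preprint version of [3].

Let $X$ be a Euclidean space with $\dim X\ge2$ and closed unit ball $B_X$. Let $\Xi(X)$ be the set of closed convex cones in $X$ other than $\{0\}$ and $X$. A cone is *solid* if it has an interior point, and *pointed* if it contains no line.

**Definition 1.1.** The *inradius* and the *circumradius* of $K\in\Xi(X)$ are
$$
\begin{aligned}
\rho(K)&=\max\{r\ge0:\ \|x\|=1,\ x+rB_X\subset K\},\\
\mu(K)&=\min\{s\in[0,1]:\ \|w\|=1,\ K\subset M(w,s)\},
\end{aligned}
$$
where $M(w,s)=\mathrm{cl}[\mathbb R_+(w+sB_X)]$. For solid $K$, the optimal $x$ is the *incenter* $\pi_{\rm inc}(K)$. For pointed $K$, the optimal $w$ is the *circumcenter* $\pi_{\rm circ}(K)$.

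Instead of fixing the norm of the center, one may fix the radius of the ball. This leads to the set
$$
D(K)=\{x\in X:\ x+B_X\subset K\}.
$$
The device is known. Samakhoana and Grimmer [4, Section 4] call $D(K)$ the conic core, and the polyhedral case appears in [7, Corollary 3.6]. It is also the usual normalization for maximal margin classifiers [1]. We include the proof.

**Lemma 1.2.** *A cone $K\in\Xi(X)$ is solid if and only if $D(K)\ne\emptyset$. In that case $D(K)$ has a unique element $p$ of least norm, and*
$$
\pi_{\rm inc}(K)=p/\|p\|,\qquad \rho(K)=1/\|p\|.
$$
*Every orthogonal map that leaves $K$ invariant fixes $p$. If $K$ is not solid, then $\rho(K)=0$.*

*Proof.* The set $D(K)=\bigcap_{b\in B_X}(K-b)$ is closed and convex, and it misses the origin because $K\ne X$. For $r>0$, the inclusion $x+rB_X\subset K$ means that $x/r\in D(K)$. This gives the assertions on solidity, and shows that maximizing $r$ over unit vectors $x$ amounts to minimizing the norm on $D(K)$. A nonempty closed convex set has exactly one element of least norm. An orthogonal symmetry of $K$ preserves $D(K)$ and the norm, so it fixes this element. □

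## 2 Cones in $\mathbb R^n$

Throughout, $n\ge2$.

### 2.1 Unimodal cones

For $q\in\{1,\dots,n\}$, consider
$$
U_{q,n}=\{x\in\mathbb R^n:\ x_1\le\dots\le x_q\ge\dots\ge x_n\}.
$$
A ball $x+B_{\mathbb R^n}$ lies in a half-space $\{y:a^Ty\ge0\}$ if and only if $a^Tx\ge\|a\|$. The $n-1$ normals $\pm(e_{i+1}-e_i)$ defining $U_{q,n}$ have length $\sqrt2$. Hence $D(U_{q,n})=\sqrt2\,G$, where $G$ is the set of all $x$ with
$$
x_{i+1}-x_i\ge1\quad(1\le i<q),\qquad x_i-x_{i+1}\ge1\quad(q\le i<n).\tag{1}
$$
By Lemma 1.2, if $v$ has least norm in $G$, then
$$
\pi_{\rm inc}(U_{q,n})=hv,\qquad \rho(U_{q,n})=h/\sqrt2,\qquad\text{with } h=1/\|v\|.\tag{2}
$$

**Theorem 2.1** ([3, Theorem 2.26]). *Let $q\ne(n+1)/2$. Put $m=q$ if $q\ge n/2+1$, and $m=q-1$ if $q\le n/2$. Then $\pi_{\rm inc}(U_{q,n})=hv$ and $\rho(U_{q,n})=h/\sqrt2$, where*
$$
v_i=\begin{cases}(2i-m-1)/2&\text{if } 1\le i\le m,\\ (n+m+1-2i)/2&\text{if } m<i\le n,\end{cases}
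\qquad
h=\frac{2\sqrt3}{\sqrt{n(n^2-3nm+3m^2-1)}}.
$$

*Proof.* Split the indices into the blocks $\{1,\dots,m\}$ and $\{m+1,\dots,n\}$, one of which may be empty. Since $m\le q\le m+1$, the system (1) asks for a rise of at least $1$ at each step inside the first block, and for a fall of at least $1$ at each step inside the second.

The vector $v$ meets these requirements with equality. When both blocks are nonempty, one further inequality links them. As $v_m-v_{m+1}=m-n/2$, it reads $q-n/2\ge1$ if $m=q$, and $n/2-q+1\ge1$ if $m=q-1$. It holds by the choice of $m$. Thus $v\in G$.

Let $i^*$ be the mirror image of $i$ in its own block, so that $|i-i^*|=2|v_i|$. Every $x\in G$ satisfies $|x_i-x_{i^*}|\ge|i-i^*|$. Therefore
$$
\|x\|^2=\sum_{i=1}^n\frac{x_i^2+x_{i^*}^2}{2}\ \ge\ \sum_{i=1}^n\frac{(x_i-x_{i^*})^2}{4}\ \ge\ \sum_{i=1}^n v_i^2=\|v\|^2,\tag{3}
$$
and (2) applies. A block of length $k$ contributes $\sum_{j=1}^k\big(j-\frac{k+1}2\big)^2=(k^3-k)/12$ to $\|v\|^2$, so
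$$
\|v\|^2=\frac{m^3+(n-m)^3-n}{12}=\frac{n(n^2-3nm+3m^2-1)}{12}.\qquad\square
$$

The choice $m=q$ is part (a) of the theorem in [3]. The choice $m=q-1$ is part (b), and the radicand then becomes $n(n^2-3nq+3n-6q+3q^2+2)$.

**Remark 2.2.** The vector $v$ does not have to be guessed. Equality in (3) forces $x_i=-x_{i^*}$ and unit steps inside each block, and these conditions determine $v$. The proof also explains why $q=(n+1)/2$ is excluded: for either choice of $m$, the step linking the blocks would be only $1/2$.

The excluded case is handled by symmetry.

**Proposition 2.3** ([3, Proposition 2.24]). *Let $n=2q-1$. Then $\pi_{\rm inc}(U_{q,n})=hv$ and $\rho(U_{q,n})=h/\sqrt2$, where*
$$
v_i=\frac{q(q-1)}{n}-|i-q|,\qquad h=\sqrt{\frac{3(2q-1)}{q(q-1)(q^2-q+1)}}.
$$

*Proof.* One has $v\in G$ and $\sum_iv_i=0$. Reversing the coordinates preserves $U_{q,n}$, so the least-norm element $x$ of $G$ satisfies $x_i=x_{n+1-i}$. Together with (1), this gives $|x_i-x_j|\ge|v_i-v_j|$ for all $i,j$. By Lagrange's identity $n\|y\|^2=(\sum_i y_i)^2+\sum_{i<j}(y_i-y_j)^2$,
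$$
n\|x\|^2\ge\sum_{i<j}(x_i-x_j)^2\ge\sum_{i<j}(v_i-v_j)^2=n\|v\|^2.
$$
Hence (2) applies, with
$$
\|v\|^2=2\sum_{k=1}^{q-1}k^2-\frac{q^2(q-1)^2}{n}=\frac{q(q-1)(q^2-q+1)}{3(2q-1)}.\qquad\square
$$

### 2.2 Epigraphical cones

The remaining theorems also involve circumcenters. For $K\in\Xi(X)$, put
$$
E(K)=\{w\in X:\ \langle w,x\rangle\ge\|x\|\ \text{ for all } x\in K\}.
$$
This is the set $D(K^+)$ associated with the dual cone $K^+$. The next lemma is thus a form of the duality between incenters and circumcenters established in [2]. We prove it directly.

**Lemma 2.4.** *A cone $K\in\Xi(X)$ is pointed if and only if $E(K)\ne\emptyset$. In that case $E(K)$ has a unique element $c$ of least norm, and*
$$
\pi_{\rm circ}(K)=c/\|c\|,\qquad \mu(K)=\sqrt{1-\|c\|^{-2}}.
$$
*Every orthogonal map that leaves $K$ invariant fixes $c$. If $K$ is not pointed, then $\mu(K)=1$.*

*Proof.* If $w\in E(K)$ and $\pm x\in K$, then $\|x\|\le\pm\langle w,x\rangle$, so $x=0$. Conversely, if $K$ is pointed, the convex hull of its unit vectors is compact and misses the origin. Strict separation and scaling then give an element of $E(K)$.

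For unit vectors $w$ and $x$, the squared distance from $w$ to the ray $\mathbb R_+x$ is $1-\max\{0,\langle w,x\rangle\}^2$. For $s<1$, the cone $\mathbb R_+(w+sB_X)$ is closed, so it follows that
$$
K\subset M(w,s)\iff w/\sqrt{1-s^2}\in E(K).
$$
The set $E(K)$ is closed and convex, and its elements have norm at least $1$. So, when it is nonempty, minimizing $s$ amounts to minimizing the norm on it. Uniqueness and invariance follow as in Lemma 1.2. When it is empty, no $s<1$ is feasible. The value $s=1$ is feasible because $M(w,1)=\{x:\langle w,x\rangle\ge0\}$ and $K$ lies in some half-space of this form. □

For a function $f$ on $\mathbb R^{n-1}$, write $\mathrm{epi}f=\{(z,t)\in\mathbb R^{n-1}\times\mathbb R:f(z)\le t\}$ and
$$
\ell(f)=\sup_{\|u\|\le1}\Big\{f(u)+\sqrt{1-\|u\|^2}\Big\}.
$$
If $f$ is even, the reflection $(z,t)\mapsto(-z,t)$ preserves $\mathrm{epi}f$. The vectors $p$ and $c$ of Lemmas 1.2 and 2.4, when they exist, then lie on the axis $\mathbb Re_n$. This use of the reflection comes from [3], and the next proof is only a rescaled version of the one given there.

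**Theorem 2.5** ([3, Theorem 2.11]). *Let $f:\mathbb R^{n-1}\to\mathbb R$ be nonnegative, sublinear and even. Then $\pi_{\rm inc}(\mathrm{epi}f)=e_n$ and $\rho(\mathrm{epi}f)=1/\ell(f)$.*

*Proof.* A finite sublinear function is continuous, so $1\le\ell(f)<\infty$. The point $te_n$ belongs to $D(\mathrm{epi}f)$ if and only if $f(u)-\tau\le t$ whenever $\|u\|^2+\tau^2\le1$, that is, if and only if $t\ge\ell(f)$. Hence $p=\ell(f)e_n$. □

The *polar* of $f$ is defined by
$$
f^\circ(w)=\inf\{s\ge0:\ w^Tz\le sf(z)\ \text{ whenever } f(z)<\infty\}.
$$

**Theorem 2.6** ([3, Theorem 2.13]). *Let $f:\mathbb R^{n-1}\to[0,\infty]$ be sublinear, lower semicontinuous and even, and let it vanish exactly at the origin. Then $\pi_{\rm circ}(\mathrm{epi}f)=e_n$ and $\mu(\mathrm{epi}f)=\sqrt{1-\ell(f^\circ)^{-2}}$.*

*Proof.* The infimum of $f$ on the unit sphere is positive, so $C=\{f\le1\}$ is compact. Put $L=\max_{z\in C}\sqrt{1+\|z\|^2}$. The cone $\mathrm{epi}f$ is generated by $C\times\{1\}$, so $te_n\in E(\mathrm{epi}f)$ if and only if $t\ge L$. Hence $c=Le_n$.

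By homogeneity, $f^\circ(u)=\max_{z\in C}u^Tz$. The Cauchy–Schwarz inequality and its equality case now give
$$
\ell(f^\circ)=\max_{z\in C}\ \max_{\|u\|\le1}\Big\{u^Tz+\sqrt{1-\|u\|^2}\Big\}=L.\qquad\square
$$

## 3 Cones of symmetric matrices

Let $\mathcal S_n$ be the space of real symmetric matrices of order $n\ge2$, with inner product $\mathrm{tr}(AB)$. A cone $\mathcal K\in\Xi(\mathcal S_n)$ is *spectral* if it is invariant under $A\mapsto U^TAU$ for every orthogonal $U$. For such a cone, put
$$
Q=\{x\in\mathbb R^n:\ \mathrm{Diag}(x)\in\mathcal K\}.
$$
Let $\lambda(A)$ be the vector of eigenvalues of $A$ in nondecreasing order. Diagonalization shows that $\|A\|=\|\lambda(A)\|$, and that $A\in\mathcal K$ if and only if $\lambda(A)\in Q$. In particular, $Q\in\Xi(\mathbb R^n)$. Since permutation matrices are orthogonal, $Q$ is permutation invariant.

In [3], the distances to the boundaries of $\mathcal K$ and $Q$ are compared at every diagonal matrix, by means of a commutation principle. This can be avoided by first locating the centers. One then needs to compare the two cones only at scalar matrices.

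**Theorem 3.1** ([3, Theorem 3.3]). *Let $\mathcal K\in\Xi(\mathcal S_n)$ be spectral. Then:*

*(a) $\rho(\mathcal K)=\rho(Q)$ and $\mu(\mathcal K)=\mu(Q)$.*

*(b) $\mathcal K$ is solid if and only if $Q$ is, and then $\pi_{\rm inc}(\mathcal K)=\mathrm{Diag}(\pi_{\rm inc}(Q))$.*

*(c) $\mathcal K$ is pointed if and only if $Q$ is, and then $\pi_{\rm circ}(\mathcal K)=\mathrm{Diag}(\pi_{\rm circ}(Q))$.*

*Proof.* Let $\mathbf 1=(1,\dots,1)^T$. A vector fixed by all permutations is a multiple of $\mathbf 1$. A symmetric matrix fixed by all orthogonal conjugations is diagonal with equal diagonal entries, hence a multiple of $I$. By Lemmas 1.2 and 2.4, each of $D(\mathcal K)$ and $E(\mathcal K)$ is either empty or has its least-norm element in $\mathbb RI$. The same holds for $D(Q)$ and $E(Q)$, with $\mathbb R\mathbf 1$ in place of $\mathbb RI$.

For every real $t$,
$$
tI\in D(\mathcal K)\iff t\mathbf 1\in D(Q),\qquad tI\in E(\mathcal K)\iff t\mathbf 1\in E(Q).
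$$
The forward implications follow by restriction to diagonal matrices. The backward ones follow from $\|A\|=\|\lambda(A)\|$ and, respectively, from
$$
\lambda(tI+A)=t\mathbf 1+\lambda(A),\qquad \mathrm{tr}(tA)=t\,\mathbf 1^T\lambda(A).
$$
Since $\|tI\|=\|t\mathbf 1\|$, the sets $D(\mathcal K)$ and $D(Q)$ are either both empty or have least-norm elements $tI$ and $t\mathbf 1$ with the same $t$. The same is true of $E(\mathcal K)$ and $E(Q)$. Lemmas 1.2 and 2.4 now give (a), (b) and (c). □

## 4 By way of comparison

Table 1 sets the two treatments side by side. The formulas are all due to Henrion and Seeger, and Lemmas 1.2 and 2.4 are known in substance. The main contribution of this note is the splitting into two blocks together with the pairing inequality (3). These settle both parts of the unimodal theorem at once.

| Theorem of [3] | Ingredients in [3] | Ingredients here, after rescaling |
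|---|---|---|
| 2.26 | Nonsmooth KKT conditions, active set, linear system for the multipliers | Inequality (3) |
| 2.11 | Reflection | The same reflection |
| 2.13 | Dual of an epigraph, duality of centers, Theorem 2.11 | Reflection, Cauchy–Schwarz |
| 3.3 | Commutation principle, boundary and dual of a spectral cone, duality of centers | Symmetry, $\lambda(tI+A)=t\mathbf 1+\lambda(A)$ |

Table 1: Ingredients of the proofs.

The principle that a unique center is fixed by every symmetry is classical. It is used in [3, Proposition 2.19], and centers of symmetric sets are the subject of Seeger and Torki [6]. Epigraphical cones are studied further by Seeger [5]. We have not consulted the full texts of [5, 6], and we claim no priority for the symmetry arguments of Sections 2.2 and 3.

## References

[1] C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning* **20** (1995), 273–297.

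[2] R. Henrion and A. Seeger. On properties of different notions of centers for convex cones. *Set-Valued Var. Anal.* **18** (2010). WIAS Preprint 1476.

[3] R. Henrion and A. Seeger. Inradius and circumradius of various convex cones arising in applications. *Set-Valued Var. Anal.* **18** (2010), doi:10.1007/s11228-010-0150-z. WIAS Preprint 1505.

[4] T. Samakhoana and B. Grimmer. The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681 (2025).

[5] A. Seeger. Epigraphical cones I. *J. Convex Anal.* **18** (2011), 1171–1196.

[6] A. Seeger and M. Torki. Centers of sets with symmetry or cyclicity properties. *TOP* **22** (2014).

[7] P. Zattoni Scroccaro, B. Atasoy and P. Mohajerin Esfahani. Learning in inverse optimization: incenter cost, augmented suboptimality loss, and algorithms. arXiv:2305.07730 (2023).
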